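\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Finite RKHS Representations of Algebraic Convolutional Filters with an Optimal Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parada-Mayorga, Ribeiro and Bazerque showed that polynomial filters of a kernel integral operator can be evaluated point-wise, as inner products with box polynomials in a reproducing kernel Hilbert space (RKHS). In general their representation involves a continuum of kernel functions. In this paper we make it finite. We show that the box product can be taken over finitely many positively weighted nodes, the same for all filters, so that the representation remains an exact homomorphism and the shift operator changes by at most $\eps$ in norm. For every summable spectrum $\sigma_1\geq\sigma_2\geq\cdots$ we determine the worst-case number of nodes up to absolute constants. It is
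$\sum_j\min\{1,\sigma_1\sigma_j/\eps^2\}+\#\{i\leq j:\sigma_i\sigma_j\geq i\eps^2\}$.
This is $o(\eps^{-2})$ for every spectrum, whereas the stable-rank bound of spectral sparsification is of order $\eps^{-2}$. If $\sigma_j=O(j^{-a})$ with $a>1$, then a single weighted graph on $n$ nodes implements every Lipschitz filter with error $O(n^{-a/2})$, and no method using $n$ samples has a better worst-case rate. No continuity or compactness is assumed, and the results for polynomial filters extend to trace-class digraphons.
\end{abstract}

%======================================================================
\section{Introduction}

Algebraic signal processing describes a convolutional model by an algebra of filters, a space of signals, and a homomorphism that turns filters into operators~\cite{asp}. On continuous domains the generating operator is often an integral operator, as happens for graphons~\cite{ruiz}. Reproducing kernel Hilbert spaces (RKHS) suit such models, because their signals can be sampled and their kernels carry algebraic structure~\cite{rkhsalg}.

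Parada-Mayorga, Ribeiro and Bazerque made this link explicit in~\cite[Theorems~7 and~8]{prb}. Let $K$ be a continuous kernel on a compact set $\cX\subset\R^d$, with integral operator $\T_K$ relative to a measure $\mu$. They proved that, for a real polynomial $p$ and $f\in\cH(K)$,
\begin{equation}\label{eq:source}
\big(p(\T_K)f\big)(v)=\langle f,q_v\rangle_{\cH(K)},
\qquad
q_v=\big(p(K^{\square})\,\square\,K\big)(\cdot,v),
\end{equation}
where $(F\square G)(u,v)=\int F(u,x)G(x,v)\,d\mu(x)$ is the box product, and that~\eqref{eq:source} defines a homomorphism. They propose~\eqref{eq:source} as a way to implement filters. However, each box product is an integral over $\cX$, and $q_v$ is in general not a finite combination of kernel functions. It becomes one if $\mu$ is replaced by a measure with $n$ nodes, and the filter is then computed on a weighted graph. We ask how large $n$ must be for the shift operator to be reproduced within $\eps$ in the operator norm of $\cH(K)$.

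Several lines of work bear on this question. Write $\sigma_1\geq\sigma_2\geq\cdots$ for the eigenvalues of $\T_K$. Random nodes give an error of order $n^{-1/2}$~\cite{rbd}. The closest general result is due to Cohen, Nelson and Woodruff~\cite{cnw}. Their stable-rank version of the theorem of Batson, Spielman and Srivastava~\cite{bss} implies that
\begin{equation}\label{eq:cnw}
n=O\Big(\eps^{-2}\sigma_1\sum_j\sigma_j\Big)
\end{equation}
nodes suffice. Related dimension-free frame bounds in RKHS are proved in~\cite{cdku}. The question is also equivalent to discretizing the squared $L_2$ norm on the unit ball of $\cH(K)$ with absolute error $\eps$. For that problem Temlyakov~\cite{tem} obtained rates beyond $n^{-1/2}$ in classes closed under multiplication, a property that a general RKHS lacks. For the single functional $f\mapsto\int f\,d\mu$, positive rules were studied in~\cite{hol}, and Neumayer, Sch\"afer and Ullrich~\cite{nsu} recently found the optimal bound in terms of the $\sigma_j$. A shift operator requires one rule that integrates all products $f\overline{g}$ at once.

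We answer the question for every spectrum, up to absolute constants. To the best of our knowledge, neither this characterization nor the rate $n^{-a/2}$ under the sole assumption $\sigma_j=O(j^{-a})$ was known. Our contributions are the following.

\begin{list}{}{\setlength{\labelwidth}{24pt}\setlength{\leftmargin}{30pt}}
\item[\bf (C1)] \textit{Finite point-wise representations:} For every finite-trace kernel, \eqref{eq:source} has an $\eps$-accurate version on $O(\sN_\sigma(\eps))$ positively weighted nodes which is still a homomorphism (Theorems~\ref{thm:hom} and~\ref{thm:main}). Here $\sN_\sigma(\eps)$ is the quantity in the abstract. This contains~\eqref{eq:cnw} and improves it by an unbounded factor as $\eps\to0$, for every spectrum.
\item[\bf (C2)] \textit{A matching lower bound:} For every spectrum, $\sN_\sigma(\eps)/64$ nodes are necessary for some kernel in the class considered in~\cite{prb}, even if complex weights are allowed (Theorem~\ref{thm:lower}).
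\item[\bf (C3)] \textit{Degree-free filter bounds:} Under polynomial eigenvalue decay, one graph implements all Lipschitz filters at the optimal rate, without logarithmic factors (Theorem~\ref{thm:lip}).
\item[\bf (C4)] \textit{Directed and indefinite symbols:} The same nodes serve a whole family of non-symmetric shift operators, and every trace-class digraphon belongs to such a family (Corollary~\ref{cor:digraphon}).
\end{list}

The upper bound follows the partial coloring approach to sparsification of Reis and Rothvoss~\cite{rr}. We use the second-order argument with linear constraints of Lau, Wang and Zhou~\cite{lwz}, which builds on~\cite{pv}, together with a weighted barrier of the kind used in~\cite{cdku}. Variational and descent forms of sparsification appear in~\cite{friedland,vaughn}. The new steps are a partial coloring lemma under a one-sided factorization, a spectrum-dependent choice of the matrix entries to be matched exactly, and a construction showing that the cost of these entries is unavoidable.

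\textbf{Organization.} Section~\ref{sec:box} sets up box products over a general measure. Section~\ref{sec:finite} states the main theorem and its converse. Section~\ref{sec:filters} treats Lipschitz filters and digraphons, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

%======================================================================
\section{Box Products and Point-wise Filters in RKHS}
\label{sec:box}

Throughout, $(\cX,\mu)$ is a measure space and $K$ is a measurable positive semidefinite kernel whose complex RKHS $\cH=\cH(K)$ is separable, with
\begin{equation}\label{eq:trace}
0<\int_\cX K(x,x)\,d\mu(x)<\infty .
\end{equation}
We write $k_v=K(\cdot,v)$, so that $f(v)=\langle f,k_v\rangle$. The operator $f\mapsto\langle f,z\rangle z$ is denoted by $zz^*$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_r$ is the Schatten $r$-norm, and $\preceq$ is the semidefinite order.

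An \textit{$n$-node measure} is a measure $\nu=\sum_{j=1}^n w_j\delta_{x_j}$ with $x_j\in\cX$. The weights are nonnegative unless stated otherwise. When $\nu$ is either $\mu$ or an $n$-node measure, we set
\begin{equation}
\T_\nu=\int k_xk_x^*\,d\nu(x),
\qquad\text{so that}\qquad
(\T_\nu f)(u)=\int K(u,x)f(x)\,d\nu(x).
\end{equation}
Thus $\T_\mu$ is $\T_K$ acting on $\cH$. It is positive and trace class, and it has the same nonzero eigenvalues as $\T_K$ on $L_2(\mu)$. We list these in nonincreasing order, padded with zeros if there are finitely many, and call them the eigenvalues of $K$.

\subsection{Admissible Symbols}

In~\eqref{eq:source} the kernel defines both the signal space and the shift. It is useful to separate the two roles.

\begin{definition}
A symbol $S:\cX\times\cX\to\C$ is \textit{admissible} if $S(u,v)=(Bk_v)(u)$ for some operator $B$ on $\cH$ with $\|B\|\leq1$. We write $(\T_{S,\nu}f)(u)=\int S(u,x)f(x)\,d\nu(x)$.
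\end{definition}

The choice $B=I$ gives $S=K$. In general $S$ need be neither symmetric nor positive semidefinite.

\subsection{Homomorphisms over a General Measure}

Let $\square_\nu$ be the box product with $\nu$ in place of $\mu$. Put $G_0=K$ and $G_{r+1}=S\,\square_\nu\,G_r$. To a polynomial $p(t)=\sum_r h_rt^r$ we associate
\begin{equation}\label{eq:rho}
q_v(u)=\overline{\sum_r h_rG_r(v,u)},
\qquad
\big(\rho_\nu(p)f\big)(v)=\langle f,q_v\rangle .
\end{equation}
The following elementary result identifies this map.

\begin{theorem}\label{thm:hom}
Let $S$ be admissible, and let $\nu$ be $\mu$ or an $n$-node measure. Then $q_v\in\cH$ and $\rho_\nu(p)=p(\T_{S,\nu})$, so that $\rho_\nu:\C[t]\to\mathrm{End}(\cH)$ is a unital homomorphism. If $\nu$ has $n$ nodes, then $q_v\in\mathrm{span}\{k_v,k_{x_1},\ldots,k_{x_n}\}$ and
\begin{equation}\label{eq:graph}
\big(\rho_\nu(p)f\big)(v)=p(0)f(v)+\sum_{j=1}^n w_jS(v,x_j)\,\big[p_1(\mathbf{A})\mathbf{f}\big]_j ,
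\end{equation}
where $p(t)=p(0)+tp_1(t)$, $\mathbf{A}=[S(x_i,x_j)w_j]_{i,j}$ and $\mathbf{f}=[f(x_j)]_j$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hom}.
\end{proof}

For $S=K$ and $\nu=\mu$ this recovers~\cite[Theorems~7 and~8]{prb}, without continuity or compactness. The conjugation in~\eqref{eq:rho} matters for complex coefficients, for which~\eqref{eq:source} would implement the conjugate polynomial. At the nodes, \eqref{eq:graph} reduces to the graph filter $p(\mathbf{A})\mathbf{f}$. Elsewhere it is the Nystr\"om extension of that filter.

%======================================================================
\section{Algebraic Convolutions with Finitely Many Nodes}
\label{sec:finite}

Every choice of nodes gives an algebraic signal model. We now determine how many are needed for this model to be close to the original one.

\begin{definition}
A \textit{spectrum} is a summable sequence $\sigma_1\geq\sigma_2\geq\cdots\geq0$ with $\sigma_1>0$. For $0<\eps\leq\sigma_1$ we set $\sN_\sigma(\eps)=\sD_\sigma(\eps)+\sP_\sigma(\eps)$, where
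\begin{equation}
\sD_\sigma(\eps)=\sum_{j\geq1}\min\Big\{1,\frac{\sigma_1\sigma_j}{\eps^2}\Big\},
\qquad
\sP_\sigma(\eps)=\#\big\{(i,j):1\leq i\leq j,\ \sigma_i\sigma_j\geq i\eps^2\big\}.
\end{equation}
\end{definition}

The first term is an effective dimension at the level $\eps^2/\sigma_1$. The second counts pairs of frequencies whose interaction is too strong to be left to averaging.

\subsection{Sufficient Number of Nodes}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a spectrum, suppose that the $j$-th eigenvalue of $K$ is at most $\sigma_j$ for all $j$, and let $0<\eps\leq\sigma_1$. Then there is an $n$-node measure $\nu$ with positive weights such that
\begin{equation}\label{eq:main}
n\leq10^6\,\sN_\sigma(\eps)
\qquad\text{and}\qquad
\|\T_\nu-\T_\mu\|\leq\eps .
\end{equation}
For every admissible symbol $S$ and every polynomial $p(t)=\sum_rh_rt^r$, the finite representation~\eqref{eq:graph} over this measure satisfies
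\begin{equation}\label{eq:mainfilter}
\|\rho_\nu(p)-p(\T_{S,\mu})\|\leq\eps\sum_{r\geq1}r|h_r|(\sigma_1+\eps)^{r-1}.
\end{equation}
If $\mu$ is finite, one can also require $\nu(\cX)=\mu(\cX)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The nodes and weights do not depend on the filter, the signal, the evaluation point or the admissible symbol. By the reproducing property, the error at a point $v$ is at most $\sqrt{K(v,v)}\,\|f\|_\cH$ times the right side of~\eqref{eq:mainfilter}.

To compare~\eqref{eq:main} with~\eqref{eq:cnw}, let
\begin{equation}\label{eq:mj}
m_j=\#\{i\geq1:\sigma_i\sigma_j\geq i\eps^2\}.
\end{equation}
The set in~\eqref{eq:mj} is $\{1,\ldots,m_j\}$, and $\sP_\sigma(\eps)\leq\sum_jm_j$. Since $\eps^2m_j\leq\sigma_1\sigma_j$, we get $\sN_\sigma(\eps)\leq2\eps^{-2}\sigma_1\sum_j\sigma_j$, which is~\eqref{eq:cnw}. Moreover $\eps^2m_j\leq r\eps^2+\sigma_r\sigma_j$ for every $r$, so $\eps^2m_j\to0$ as $\eps\to0$. Dominated convergence then gives $\sN_\sigma(\eps)=o(\eps^{-2})$ for every spectrum.

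\begin{example}\label{ex:spectra}
Three spectra illustrate the range of behavior.
\begin{itemize}
\item If $\sigma_1=\cdots=\sigma_d=1$ and $\sigma_{d+1}=0$, then $\sN_\sigma(\eps)\asymp d\min\{d,\eps^{-2}\}$. The two regimes are those of Carath\'eodory's theorem and of~\cite{bss}.
\item If $\sigma_j=j^{-a}$ with $a>1$, then $\sD_\sigma(\eps)\asymp\eps^{-2/a}$ and $\sP_\sigma(\eps)\leq\eps^{-2/a}\sum_ii^{-1-1/a}$. Hence $\sN_\sigma(\eps)\asymp\eps^{-2/a}$, with constants depending on $a$.
\item If $\sigma_j=e^{-j}$, then $\sD_\sigma(\eps)\asymp\log(1/\eps)$ and $\sP_\sigma(\eps)\asymp\log^2(1/\eps)$, so the pairs dominate.
\end{itemize}
\end{example}

\subsection{Necessary Number of Nodes}

Theorem~\ref{thm:main} cannot be improved, apart from its constant, for any spectrum. This is so even under the regularity assumptions of~\cite{prb}. By a \textit{Mercer pair} we mean a real continuous kernel on a compact subset of $\R$, together with a finite Borel measure.

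\begin{theorem}\label{thm:lower}
Let $\sigma$ be a spectrum.
\begin{enumerate}
\item[(a)] For every $0<\eps<\sigma_1/2$ there is a Mercer pair with eigenvalues exactly $\sigma_j$ for which every $n$-node measure with complex weights and $\|\T_\nu-\T_\mu\|\leq\eps$ has $n\geq\sN_\sigma(\eps)/64$.
\item[(b)] There is a Mercer pair with eigenvalues at most $\sigma_j$ such that, for all $n\geq1$, all points $x_1,\ldots,x_n$ and all maps $\Psi:\C^n\to\cH$,
\begin{equation}
\sup_{\|f\|_\cH\leq1}\big\|\T_\mu f-\Psi\big(f(x_1),\ldots,f(x_n)\big)\big\|_\cH
\geq\min\Big\{\frac{\sigma_1}{2},\Big(\frac{\sigma_1}{16n}\sum_{j>8n}\sigma_j\Big)^{1/2}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Tail bounds like~(b) are known for numerical integration~\cite{kv}, and they account for the term $\sD_\sigma$. The new content of~(a) is the term $\sP_\sigma$, which is the price of the box product structure. Indeed, by~\cite{dku}, $O(m)$ samples recover every $f$ in the unit ball with squared $L_2$ error at most $m^{-1}\sum_{j>m}\sigma_j$. Taking $m=\lceil\sD_\sigma(\eps)\rceil$ and applying the exact integral operator to the recovered signal gives $\T_\mu f$ within $\eps$. That procedure is not of the form~\eqref{eq:graph}.
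\end{remark}

%======================================================================
\section{Spectral Filters and Network Models}
\label{sec:filters}

\subsection{Lipschitz Filters}

The bound~\eqref{eq:mainfilter} depends on the coefficients of $p$, which may be large for a learned filter of high degree. One would prefer a bound in terms of the slope of the frequency response. This does not follow from~\eqref{eq:main}, because Lipschitz functions need not be Lipschitz in the operator norm. Under polynomial decay, a more careful choice of nodes removes the difficulty.

\begin{theorem}\label{thm:lip}
Suppose that the $j$-th eigenvalue of $K$ is at most $\kappa j^{-a}$ for all $j$, where $a>1$. For every $n\geq1$ there is an $n$-node measure $\nu$ with $\|\T_\nu\|\leq2\kappa$ such that
\begin{equation}
\|h(\T_\nu)-h(\T_\mu)\|\leq C_a\,\kappa\,\Lip(h)\,n^{-a/2}
\end{equation}
for all Lipschitz functions $h:[0,2\kappa]\to\C$. The constant $C_a$ depends only on $a$.
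\end{theorem}

\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

Since $\T_\nu$ has finite spectrum, $h(\T_\nu)$ is computed by~\eqref{eq:graph} with $S=K$ and any polynomial that interpolates $h$ on that spectrum. By Theorem~\ref{thm:lower}(b), the rate $n^{-a/2}$ is optimal over this class of kernels already for $h(t)=t$, and among all methods that use $n$ samples.

\subsection{Implications for Graphons and Digraphons}

For a graphon $W$, the representation in~\cite{prb} is applied with $K=W\square W$ and yields the even polynomials of $\T_W$. Admissible symbols give all polynomials, and they do not require symmetry.

\begin{corollary}\label{cor:digraphon}
Let $W:[0,1]^2\to[0,1]$ be measurable, and suppose that $\T_W\neq0$ has summable singular values $s_1\geq s_2\geq\cdots$ on $L_2[0,1]$. There is a kernel $K$, with eigenvalues at most $2s_{\lceil j/2\rceil}$, such that $W$ agrees almost everywhere with an admissible symbol $S$, and every element of the range of $\T_W$ has a representative in $\cH(K)$. If $s_j=O(j^{-a})$ with $a>1$, there are $n$-node probability measures $\nu_n$ such that, for every polynomial $p$,
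\begin{equation}
\|\rho_{\nu_n}(p)-p(\T_{S,\mu})\|=O(n^{-a/2}).
\end{equation}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:digraphon}.
\end{proof}

%======================================================================
\section{Discussion and Conclusions}
\label{sec:disc}

The point-wise representation of~\cite{prb} can be carried out on a finite weighted graph with positive node weights, and it remains a homomorphism there. Theorems~\ref{thm:main} and~\ref{thm:lower} determine the size of this graph from the spectrum alone. Since $\T_\nu-\T_\mu$ is self-adjoint,
\begin{equation}
\|\T_\nu-\T_\mu\|=\sup_{\|f\|_\cH\leq1}\Big|\sum_jw_j|f(x_j)|^2-\int|f|^2d\mu\Big| .
\end{equation}
The two theorems therefore also settle, up to absolute constants, the weighted $L_2$ discretization problem of~\cite{tem} in the worst case over RKHS with a given spectrum.

The results have three limitations. Optimality is over all kernels with a given spectrum, and a particular kernel may need fewer nodes. The proofs establish existence, with constants that we have not optimized and with no claim about running time. Finally, the bound over all Lipschitz filters is proved for $S=K$ under polynomial decay, and we do not know its sharp form for a general spectrum.

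%======================================================================
%======================================================================
\clearpage
\begin{center}
{\LARGE\textbf{Supplementary Material}}
\end{center}

\appendices
\section{Proofs and Auxiliary Results}

%----------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:hom}}
\label{app:hom}

\begin{proof}
The Bochner integral $B\T_\nu f=\int f(x)Bk_x\,d\nu(x)$ converges, because its integrand has norm at most $\|f\|_\cH K(x,x)$. Evaluating it at a point shows that $\T_{S,\nu}=B\T_\nu$. By induction, $G_r(\cdot,u)=\T_{S,\nu}^rk_u$. Hence
\[
q_v(u)=\overline{\langle p(\T_{S,\nu})k_u,k_v\rangle}=\big(p(\T_{S,\nu})^*k_v\big)(u).
\]
Thus $q_v\in\cH$ and $\langle f,q_v\rangle=(p(\T_{S,\nu})f)(v)$.

For an $n$-node measure, let $\mathcal{R}f=\mathbf{f}$ and $\mathcal{E}c=\sum_jw_jc_jS(\cdot,x_j)$. Then $\T_{S,\nu}=\mathcal{E}\mathcal{R}$ and $\mathbf{A}=\mathcal{R}\mathcal{E}$. Therefore $p(\T_{S,\nu})=p(0)I+\mathcal{E}p_1(\mathbf{A})\mathcal{R}$, which is~\eqref{eq:graph}. The right side of~\eqref{eq:graph} is a linear combination of $f(v),f(x_1),\ldots,f(x_n)$, so $q_v$ lies in the stated span.
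\end{proof}

%----------------------------------------------------------------------
\subsection{A Partial Coloring Lemma}

In the next lemma one factor is controlled only in operator norm and the other only in trace. The factorization is required only on a subspace.

\begin{lemma}\label{lem:color}
Let $A_1,\ldots,A_M$ be self-adjoint finite-rank operators on a Hilbert space $\mathcal{G}$, and put $A(y)=\sum_ky_kA_k$. Let $Y\subset\R^M$ be a subspace of codimension at most $M/8-1$. Suppose that linear maps $U_k,V_k:\C^d\to\mathcal{G}$ and a number $\tau>0$ satisfy
\begin{equation}
A(y)=\sum_ky_kU_kV_k^*\quad(y\in Y),
\qquad
\sum_kU_kU_k^*\preceq I,
\qquad
\sum_k\|V_k\|_2^2\leq\tau .
\end{equation}
Then there is $\chi\in Y\cap[-1,1]^M$ with at least $M/4$ coordinates equal to $-1$ and $\|A(\chi)\|\leq20\sqrt{\tau/M}$.
\end{lemma}

\begin{proof}
Restricting to a subspace that contains all the ranges, we may assume that $\mathcal{G}$ has finite positive dimension. Replace $A_k,U_k,V_k$ by $A_k\oplus(-A_k)$, $U_k\oplus U_k$ and $V_k\oplus(-V_k)$. Then $\lambda_{\max}(A(y))=\|A(y)\|$, and the hypotheses hold with $2\tau$ in place of $\tau$. Let $C=\sum_kV_kV_k^*+\delta I$, with $\delta>0$ chosen so that $\tr C=3\tau$. Put
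\[
\eta=10\sqrt{\tau/M},\qquad\beta=\sqrt{3\tau/\eta}.
\]

\textit{The barrier.} For $\chi\in\R^M$, the function $t\mapsto\tr[C(tI-A(\chi))^{-1}]$ decreases from $\infty$ to $0$ on $(\|A(\chi)\|,\infty)$, with negative derivative. Let $\Phi(\chi)$ be the point where it equals $\beta^2$. By the implicit function theorem $\Phi$ is smooth. Also $\Phi(\chi)>\|A(\chi)\|$ and $\Phi(0)=\eta$.

Fix $\chi$, and let $R=(\Phi(\chi)I-A(\chi))^{-1}$ and $\Gamma=RCR/\tr(RCR)$. Let primes denote derivatives along $\chi+ty$ at $t=0$, and write $H=A(y)$. We have $R'=R(H-\Phi'I)R$. If $\Phi'=0$, it follows that $R''=2RHRHR-\Phi''R^2$. Since $\tr(CR)$ is constant, $\tr(CR'')=0$. Thus, whenever $\Phi'=0$,
\begin{equation}\label{eq:hess}
\Phi''=2\tr(\Gamma HRH)=2\|\Gamma^{1/2}HR^{1/2}\|_2^2 .
\end{equation}
For $y\in Y$ the right side equals $2\|\sum_ky_kF_k\|_2^2$, where $F_k=\Gamma^{1/2}U_kV_k^*R^{1/2}$. The Cauchy--Schwarz inequality gives
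\begin{equation}\label{eq:Fk}
\sum_k\|F_k\|_2
\leq\Big(\sum_k\|\Gamma^{1/2}U_k\|_2^2\Big)^{1/2}\Big(\sum_k\|R^{1/2}V_k\|_2^2\Big)^{1/2}
\leq(\tr\Gamma)^{1/2}\big(\tr(CR)\big)^{1/2}=\beta .
\end{equation}

\textit{The minimizer.} Let $\chi$ minimize $\Phi(\chi)-33\beta^2M^{-2}\sum_k\chi_k^2$ on the compact set $Y\cap[-1,1]^M$. Suppose that $|\chi_k|<1$ for more than $M/2$ indices. By~\eqref{eq:Fk}, at most $M/4$ indices have $\|F_k\|_2>4\beta/M$. So there is a set $J$ with $|J|>M/4$ on which $|\chi_k|<1$ and $\|F_k\|_2\leq4\beta/M$.

The directions $y\in Y$ that are supported on $J$ and satisfy $\Phi'=0$ form a subspace of dimension at least $|J|-M/8\geq|J|/2$. The positive semidefinite form $y\mapsto\|\sum_ky_kF_k\|_2^2$ on $\R^J$ has trace at most $16|J|\beta^2/M^2$. Hence it is at most $32\beta^2/M^2$ at some unit vector $y$ of that subspace. By~\eqref{eq:hess}, the second derivative of the objective along $y$ is at most $(64-66)\beta^2/M^2<0$. Since $\chi+ty$ is feasible for all small $|t|$, this contradicts minimality.

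Therefore at least $M/2$ coordinates of $\chi$ are $\pm1$. Comparing the objective at $\chi$ and at $0$ gives
\[
\|A(\chi)\|<\Phi(\chi)\leq\eta+\frac{33\beta^2}{M}=\eta+\frac{99\tau}{\eta M}\leq20\sqrt{\tau/M}.
\]
One of $\chi$ and $-\chi$ has at least $M/4$ coordinates equal to $-1$.
\end{proof}

%----------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first prove a version in coordinates, with an extra conclusion that is needed for Theorem~\ref{thm:lip}. Let $e_1,e_2,\ldots$ be the standard basis of $\ell_2$, and write $H_{ij}=\langle He_j,e_i\rangle$.

\begin{theorem}\label{thm:coord}
Let $\sigma$ be a spectrum, $\Sigma=\diag(\sigma_j)$, $0<\eps\leq\sigma_1$ and $\lambda=\eps^2/\sigma_1$. Let $z:\cX\to\ell_2$ be measurable with $0<\int\|z\|^2d\mu<\infty$, and write $Z_\nu=\int zz^*d\nu$. If $Z_\mu\preceq\Sigma$, then there is a measure $\nu$ with positive weights and at most $10^6\sN_\sigma(\eps)$ nodes such that
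\[
\|Z_\nu-Z_\mu\|\leq\eps,\qquad Z_\nu\preceq2\Sigma+\lambda I .
\]
If $\mu$ is finite, one can also require $\nu(\cX)=\mu(\cX)$.
\end{theorem}

\begin{proof}
We abbreviate the three counts to $\sN,\sD,\sP$. Note that $\lambda\leq\sigma_1$ and $\sD=\sum_j\min\{1,\sigma_j/\lambda\}\geq1$.

\textit{Step 1: the entries to be preserved.} Let $m_j$ be as in~\eqref{eq:mj}. If $i\leq m_j$, then $(\min\{i,j\},\max\{i,j\})$ is counted by $\sP$. Furthermore,
\[
\eps^{-2}\sigma_{m_j+1}\sigma_j\leq m_j+\min\{1,\sigma_j/\lambda\}.
\]
Indeed, the left side is less than $m_j+1$ by the definition of $m_j$, and it is at most $\sigma_j/\lambda$. Consequently
\begin{equation}\label{eq:count}
\sum_jm_j\leq2\sP,
\qquad
\eps^{-2}\sum_j\sigma_{m_j+1}\sigma_j\leq2\sP+\sD .
\end{equation}

Let $\alpha_s=2^{-s}\sigma_1$, and let $L\geq0$ be the least integer with $\alpha_L\leq\lambda$. Then $\lambda\leq2\alpha_s$ for $0\leq s\leq L$. Let $\lev(i)$ be the largest $s\in\{0,\ldots,L\}$ with $\sigma_i\leq\alpha_s$. It is nondecreasing in $i$, and
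\begin{equation}\label{eq:lev}
\sigma_i\leq\alpha_{\lev(i)}\leq2\sigma_i+\lambda .
\end{equation}
Put $s(j)=\lev(m_j+1)$. Let $\Delta_s$ and $Q_s$ be the coordinate projections onto $\{i:\lev(i)=s\}$ and $\{j:s(j)\leq s\}$. Since $\lev(i)<s(j)$ implies $i\leq m_j$, every bounded operator $H$ satisfies
\begin{equation}\label{eq:stair}
H_{ij}=0\ \text{ whenever } i\leq m_j
\qquad\Longrightarrow\qquad
H=\sum_{s=0}^L\Delta_sHQ_s .
\end{equation}

Define a continuous linear functional on the trace class by
\[
\Theta(H)=\sum_j\Big(\frac{8\alpha_{s(j)}}{\eps^2}+\frac{2}{\sigma_j+\lambda}\Big)H_{jj}.
\]
Both $\sigma_j/\sigma_1$ and $\sigma_j/(\sigma_j+\lambda)$ are at most $\min\{1,\sigma_j/\lambda\}$. So~\eqref{eq:count} and~\eqref{eq:lev} give
\begin{equation}\label{eq:theta}
\Theta(Z_\mu)\leq\Theta(\Sigma)\leq16(2\sP+\sD)+8\sD+2\sD\leq32\sN .
\end{equation}

\textit{Step 2: a finite starting measure.} Let $\Lambda=\Sigma+\lambda I$ and
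\[
\mathrm{err}(\nu)=\max\big\{\eps^{-1}\|Z_\nu-Z_\mu\|,\ \|\Lambda^{-1/2}(Z_\nu-Z_\mu)\Lambda^{-1/2}\|\big\}.
\]
If $\mathrm{err}(\nu)\leq1$, then
\begin{equation}\label{eq:dom}
Z_\nu\preceq Z_\mu+\Lambda\preceq2\Sigma+\lambda I\preceq2\Lambda .
\end{equation}
Let $g=1/\mu(\cX)$ if $\mu$ is finite, and $g=\|z\|^2/\tr Z_\mu$ otherwise. Draw $M$ independent points from $g\,d\mu$, and give a point $x$ the weight $1/(Mg(x))$. By the strong law of large numbers in the separable Banach space of trace-class operators, the resulting operators converge almost surely to $Z_\mu$ in trace norm as $M\to\infty$. By~\eqref{eq:theta}, there is thus a measure $\nu_0$ with finitely many nodes such that
\[
\mathrm{err}(\nu_0)\leq1/10,\qquad\Theta(Z_{\nu_0})\leq36\sN .
\]
If $\mu$ is finite, $\nu_0$ has the same mass as $\mu$.

\textit{Step 3: removing a quarter of the nodes.} Suppose that $\nu=\sum_{k=1}^Mw_k\delta_{x_k}$ has positive weights, with
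\begin{equation}\label{eq:inv}
M>10^6\sN,\qquad\mathrm{err}(\nu)\leq1,\qquad\Theta(Z_\nu)\leq36\sN .
\end{equation}
Put $z_k=\sqrt{w_k}\,z(x_k)$ and $H(y)=\sum_ky_kz_kz_k^*$. Let $Y$ consist of all $y\in\R^M$ with
\[
H(y)_{ij}=0\ \text{ whenever } i\leq m_j,
\qquad\Theta(H(y))=0,
\qquad\sum_ky_kw_k=0 .
\]
By~\eqref{eq:count} these are at most $4\sP+2\leq M/8-1$ real linear conditions. On $\ell_2\oplus\ell_2$ let
\[
A_k=\eps^{-1}z_kz_k^*\ \oplus\ \Lambda^{-1/2}z_kz_k^*\Lambda^{-1/2}.
\]
Define $U_k,V_k:\C^{L+2}\to\ell_2\oplus\ell_2$ by their columns, where $0\leq s\leq L$:
\begin{align*}
U_k^{(s)}&=(4\alpha_s)^{-1/2}\Delta_sz_k\oplus0,
&V_k^{(s)}&=\eps^{-1}(4\alpha_s)^{1/2}Q_sz_k\oplus0,\\
U_k^{(L+1)}&=0\oplus2^{-1/2}\Lambda^{-1/2}z_k,
&V_k^{(L+1)}&=0\oplus2^{1/2}\Lambda^{-1/2}z_k .
\end{align*}
By~\eqref{eq:stair}, $\sum_ky_kA_k=\sum_ky_kU_kV_k^*$ for $y\in Y$. By~\eqref{eq:dom}, $\Delta_sZ_\nu\Delta_s\preceq(2\alpha_s+\lambda)\Delta_s\preceq4\alpha_s\Delta_s$, and therefore
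\[
\sum_kU_kU_k^*=\Big(\sum_{s=0}^L\frac{\Delta_sZ_\nu\Delta_s}{4\alpha_s}\Big)\oplus\tfrac12\Lambda^{-1/2}Z_\nu\Lambda^{-1/2}\preceq I .
\]
Finally,
\[
\sum_k\|V_k\|_2^2=\sum_j\Big(\frac{4}{\eps^2}\sum_{s=s(j)}^L\alpha_s+\frac{2}{\sigma_j+\lambda}\Big)(Z_\nu)_{jj}\leq\Theta(Z_\nu)\leq36\sN .
\]
Let $\chi$ be given by Lemma~\ref{lem:color} with $\tau=36\sN$, and put $\nu'=\sum_k(1+\chi_k)w_k\delta_{x_k}$. Its weights are nonnegative, and at most $3M/4$ of them are nonzero. It has the same mass as $\nu$, and $\Theta(Z_{\nu'})=\Theta(Z_\nu)$. Moreover,
\begin{equation}\label{eq:step}
\mathrm{err}(\nu')\leq\mathrm{err}(\nu)+120\sqrt{\sN/M}.
\end{equation}

\textit{Step 4: iteration.} Starting from $\nu_0$, repeat Step~3 while more than $10^6\sN$ nodes remain, discarding nodes of weight zero. The successive values of $M$ decrease by a factor of at least $4/3$, and they all exceed $10^6\sN$. By~\eqref{eq:step}, after any number of rounds the value of $\mathrm{err}$ is at most
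\[
\frac1{10}+\frac{120}{1000}\sum_{r\geq0}\Big(\frac34\Big)^{r/2}<1 .
\]
So~\eqref{eq:inv} holds at every round. The process stops at a measure with at most $10^6\sN$ nodes and $\mathrm{err}\leq1$. Together with~\eqref{eq:dom}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $f\in\ker\T_\mu$ vanishes almost everywhere, because $\langle\T_\mu f,f\rangle=\int|f|^2d\mu$. By separability, $k_x\in\cH_0=(\ker\T_\mu)^\perp$ outside a null set, which we exclude when choosing nodes. All the operators $\T_\nu$ then vanish on $\cH_0^\perp$ and map into $\cH_0$.

Embed $\cH_0$ isometrically in $\ell_2$ by sending its ordered orthonormal eigenbasis to $e_1,e_2,\ldots$, and let $z(x)$ be the image of $k_x$. Then $Z_\mu$ is diagonal and $Z_\mu\preceq\Sigma$. Theorem~\ref{thm:coord} gives~\eqref{eq:main} and the statement about the mass.

The operators $B\T_\nu$ and $B\T_\mu$ have norm at most $\sigma_1+\eps$ and differ by at most $\eps$. By telescoping, their $r$-th powers differ by at most $r\eps(\sigma_1+\eps)^{r-1}$. Now~\eqref{eq:mainfilter} follows from Theorem~\ref{thm:hom}.
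\end{proof}

%----------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Each kernel will have the form $K(u,v)=\langle z(v),z(u)\rangle$, where $z:\cX\to\ell_2$ is continuous and has real coordinates. The map $k_v\mapsto z(v)$ identifies $\cH$ with the closed span of the vectors $z(v)$, and it identifies $\T_\nu$ with $Z_\nu=\int zz^*d\nu$.

\textit{Simplices.} For a set $J$ of $d\geq0$ coordinates, choose $\xi^J_0,\ldots,\xi^J_d\in\R^J$ with $\langle\xi^J_l,\xi^J_{l'}\rangle=(d+1)\delta_{ll'}-1$. These are the vertices of a regular simplex. Under the uniform distribution they have mean zero and identity covariance on $\R^J$. If at most $n\geq1$ of the complex numbers $c_l$ are nonzero, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:simplex}
\Big\|\sum_lc_l\xi^J_l\Big\|^2=(d+1)\sum_l|c_l|^2-\Big|\sum_lc_l\Big|^2\geq\Big(\frac{d+1}{n}-1\Big)\Big|\sum_lc_l\Big|^2 .
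\end{equation}

\textit{Completing the spectrum.} Suppose that $z$ and $\mu$ are given on a compact set $\cX_0\subset\R$, with $Z_\mu=\diag(\sigma_j-r_j)$ and $r_j\geq0$. Let $R_j=\sum_{l\geq j}r_l$ and fix $c>\max\cX_0$. For each $j$ with $r_j>0$, add the point $c+1/j$, with mass $r_j/\sqrt{R_j}$ and $z(c+1/j)=R_j^{1/4}e_j$. Add also the point $c$, with no mass and $z(c)=0$. The new domain is compact and $z$ is continuous on it. The added mass is finite, since $r_j/\sqrt{R_j}\leq2(\sqrt{R_j}-\sqrt{R_{j+1}})$. The result is a Mercer pair with eigenvalues exactly $\sigma_j$. If $r_i=0$, then the added points do not contribute to $Z_\nu e_i$, whatever their weights.

\textit{First construction.} Let $\cX_0=\prod_{r\geq0}\{0,\ldots,2^r\}$, with the product of the uniform probability measures. This space is homeomorphic to the Cantor set, so we regard it as a compact subset of $\R$. With $J_r=\{2^r+1,\ldots,2^{r+1}\}$, set
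\[
z(x)=\sqrt{\sigma_1}\,e_1+\sum_{r\geq0}\sqrt{\sigma_{2^{r+1}}}\;\xi^{J_r}_{x(r)} .
\]
The terms are orthogonal and $\sum_r2^r\sigma_{2^{r+1}}<\infty$, so the series converges uniformly and $z$ is continuous. The operator $Z_\mu$ is diagonal. Its first entry is $\sigma_1$, and its entry at $j\in J_r$ is $\sigma_{2^{r+1}}\leq\sigma_j$.

We claim that, for $x_1,\ldots,x_n\in\cX_0$ and $c_1,\ldots,c_n\in\C$,
\begin{equation}\label{eq:tail}
\Big\|\sigma_1e_1-\sqrt{\sigma_1}\sum_kc_kz(x_k)\Big\|\leq\eps\leq\frac{\sigma_1}{2}
\qquad\Longrightarrow\qquad
\eps^2\geq\frac{\sigma_1}{16n}\sum_{j>8n}\sigma_j .
\end{equation}
The first coordinate shows that $|\sum_kc_k|\geq1/2$. Choose $r_0$ with $2n\leq2^{r_0}<4n$. Applying~\eqref{eq:simplex} to each block $J_r$ with $r\geq r_0$ gives
\[
\eps^2\geq\frac{\sigma_1}{4}\sum_{r\geq r_0}\sigma_{2^{r+1}}\frac{2^r}{2n}
=\frac{\sigma_1}{16n}\sum_{r\geq r_0}2^{r+1}\sigma_{2^{r+1}}
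\geq\frac{\sigma_1}{16n}\sum_{j\geq2^{r_0+1}}\sigma_j ,
\]
which proves~\eqref{eq:tail}.

To prove~(b), use this kernel without completing its spectrum. Suppose that $\Psi$ has worst-case error $\eps\leq\sigma_1/2$. If $f\in\cH$ is a unit vector orthogonal to all the $z(x_k)$, then $f$ and $-f$ have the same samples. Hence $\|Z_\mu f\|\leq\eps$, and so $|\langle f,\sigma_1e_1\rangle|\leq\eps$. Since $\sigma_1e_1=Z_\mu e_1\in\cH$, this vector is within $\eps$ of the span of the $z(x_k)$. Now~\eqref{eq:tail} gives~(b).

For~(a), complete the spectrum, and let $\|Z_\nu-Z_\mu\|\leq\eps<\sigma_1/2$. The vector $Z_\nu e_1$ is a combination of at most $n$ vectors $z(x)$ with $x\in\cX_0$, and it is within $\eps$ of $\sigma_1e_1$. By~\eqref{eq:tail},
\begin{equation}\label{eq:lowD}
\sD_\sigma(\eps)\leq8n+\frac{\sigma_1}{\eps^2}\sum_{j>8n}\sigma_j\leq24n .
\end{equation}

\textit{Second construction.} Let $\mathcal{I}=\{i\text{ odd}:\sigma_i\geq2\eps\}$, a finite set containing $1$. For $i\in\mathcal{I}$ let
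\[
E_i=\{j\text{ even}:\sigma_i\sigma_j\geq i\eps^2\},\qquad d_i=|E_i| .
\]
Let $\cX_0$ be a finite set of points labeled $(i,l)$, with $i\in\mathcal{I}$ and $0\leq l\leq d_i$. Give $(i,l)$ the mass $1/(d_i+1)$, and put
\[
z(i,l)=\sqrt{\sigma_i}\,e_i+\frac{\eps}{\sqrt{\sigma_i}}\,\xi^{E_i}_l .
\]
Then $Z_\mu$ is diagonal. Its entry at $i\in\mathcal{I}$ is $\sigma_i$, and its other odd entries vanish. Its entry at an even $j$ is $\sum_{i:j\in E_i}\eps^2/\sigma_i$. If this sum is nonempty and $m$ is its largest index, the sum is at most $m\eps^2/\sigma_m\leq\sigma_j$. We may therefore complete the spectrum, and $r_i=0$ for $i\in\mathcal{I}$.

Let $\|Z_\nu-Z_\mu\|\leq\eps$. Write $w_{i,l}$ for the weight of $(i,l)$, and $n_i$ for the number of $l$ with $w_{i,l}\neq0$. For $i\in\mathcal{I}$,
\[
\eps^2\geq\|(Z_\nu-Z_\mu)e_i\|^2=\sigma_i^2\Big|\sum_lw_{i,l}-1\Big|^2+\eps^2\Big\|\sum_lw_{i,l}\xi^{E_i}_l\Big\|^2 .
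\]
Since $\sigma_i\geq2\eps$, the first term forces $|\sum_lw_{i,l}|\geq1/2$, and in particular $n_i\geq1$. The second term and~\eqref{eq:simplex} then give $(d_i+1)/n_i-1\leq4$. Summing over $i$, we obtain $1+\sum_id_i\leq5n$.

Now let $(i,j)\neq(1,1)$ be counted by $\sP_\sigma(\eps)$, so that $j\geq2$. Let $i'$ be the largest integer $i'\leq i$ with $i'\equiv1\pmod4$, and let $j'$ be the largest even integer $j'\leq j$. Either $i'=1$ or $\sigma_{i'}^2\geq\sigma_i\sigma_j\geq5\eps^2$, so $i'\in\mathcal{I}$. Also $\sigma_{i'}\sigma_{j'}\geq i'\eps^2$, so $j'\in E_{i'}$. The map $(i,j)\mapsto(i',j')$ is at most eight-to-one. Hence
\begin{equation}\label{eq:lowP}
\sP_\sigma(\eps)\leq1+8\sum_id_i\leq40n .
\end{equation}

If $\sD_\sigma(\eps)\geq\frac38\sN_\sigma(\eps)$, use the first construction and~\eqref{eq:lowD}. Otherwise $\sP_\sigma(\eps)\geq\frac58\sN_\sigma(\eps)$, and we use the second construction and~\eqref{eq:lowP}. In both cases $n\geq\sN_\sigma(\eps)/64$.
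\end{proof}

%----------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:lip}}
\label{app:lip}

\begin{proof}
We use the following theorem of Potapov and Sukochev~\cite{ps}. For each $1<r<\infty$ there is a constant $\gamma_r$ such that
\[
\|h(X)-h(X')\|_r\leq\gamma_r\Lip(h)\|X-X'\|_r
\]
for all Lipschitz functions $h$ on $\R$ and all self-adjoint operators $X,X'$ with $\|X-X'\|_r<\infty$. Extend $h$ by constants outside $[0,2\kappa]$. Since $\|\cdot\|\leq\|\cdot\|_{16}$, it suffices to find $\nu$ with $\|\T_\nu\|\leq2\kappa$ and $\|\T_\nu-\T_\mu\|_{16}\leq C_a\kappa n^{-a/2}$. Here and below $C_a$ may change from line to line.

By scaling, assume $\kappa=1$. Use the coordinates from the proof of Theorem~\ref{thm:main}, so that $Z_\mu\preceq\diag(j^{-a})$. Fix an integer $m\geq1$, and put
\[
J=\lfloor m^{3/4}\rfloor,\qquad\eps=m^{-a/2},\qquad b=a+\tfrac34 .
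\]
Let $\Omega$ be the diagonal operator with entries $j^{1/8}$ for $j\leq J$ and $1$ for $j>J$. Then $\Omega Z_\mu\Omega\preceq\diag(\sigma_j)$, where $\sigma_j=j^{1-b}$ for $j\leq J$ and $\sigma_j=j^{-a}$ for $j>J$. This is a spectrum with $\sigma_1=1$.

\textit{The number of nodes.} We have $\sD_\sigma(\eps)\leq m+\sum_{j>m}(m/j)^a\leq am/(a-1)$. Since $\sigma_i\leq i^{1-b}$ for all $i$, the numbers in~\eqref{eq:mj} satisfy $m_j\leq(m^a\sigma_j)^{1/b}$. They vanish for $j>m$. Hence
\[
\sP_\sigma(\eps)\leq m^{a/b}\sum_{j\leq J}j^{1/b-1}+\sum_{j\leq m}(m/j)^{a/b}
\leq b\,(m^aJ)^{1/b}+\frac{m}{1-a/b}\leq\frac{7b}{3}\,m .
\]
Apply Theorem~\ref{thm:coord} to $\Omega z$. With $c_a=10^6\big(a/(a-1)+7b/3\big)$, we obtain a measure $\nu$ with at most $c_am$ nodes such that $E=Z_\nu-Z_\mu$ satisfies
\begin{equation}\label{eq:weighted}
\|\Omega E\Omega\|\leq\eps,
\qquad
\Omega Z_\nu\Omega\preceq2\diag(\sigma_j)+m^{-a}I .
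\end{equation}
Since $\|\Omega^{-1}\|\leq1$, we have $\|Z_\nu\|\leq1+\eps\leq2$.

\textit{The Schatten norm.} Let $P$ be the projection onto the first $J$ coordinates, and let $Q=I-P$. Then
\[
E=PE+(PEQ)^*+QZ_\nu Q-QZ_\mu Q .
\]
Each of the first two terms has Schatten $16$-norm at most
\[
\|P\Omega^{-1}\|_{16}\,\|\Omega E\Omega\|\leq\Big(\sum_jj^{-2}\Big)^{1/16}\eps\leq2\eps .
\]
The third term has rank at most $c_am$. By~\eqref{eq:weighted} and $Q\Omega=Q$, its operator norm is at most $3m^{-3a/4}$. Since $a/4>1/16$,
\[
\|QZ_\nu Q\|_{16}\leq3(c_am)^{1/16}m^{-3a/4}\leq C_a\eps .
\]
For the last term,
\[
\|QZ_\mu Q\|_{16}^{16}\leq\sum_{j>J}j^{-16a}\leq m^{-45a/4}\sum_jj^{-a}\leq C_a\eps^{16}.
\]
Thus $\|E\|_{16}\leq C_am^{-a/2}$. For $n\geq c_a$, take $m=\lfloor n/c_a\rfloor\geq n/(2c_a)$. For $n<c_a$, take $\nu=0$ and use $\|Z_\mu\|_{16}\leq2$.
\end{proof}

%----------------------------------------------------------------------
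\subsection{Proof of Corollary~\ref{cor:digraphon}}
\label{app:digraphon}

\begin{proof}
Let $W(u,v)=\sum_js_j\varphi_j(u)\psi_j(v)$ be a singular value decomposition in $L_2([0,1]^2)$, with real orthonormal systems $\{\varphi_j\}$ and $\{\psi_j\}$. Since $\sum_js_j<\infty$, the vector
\[
z(v)=\big(\sqrt{s_j}\,\varphi_j(v)\big)_j\oplus\big(\sqrt{s_j}\,\psi_j(v)\big)_j
\]
belongs to $\ell_2\oplus\ell_2$ for almost every $v$. Set $z(v)=0$ elsewhere.

The kernel $K(u,v)=\langle z(v),z(u)\rangle$ has a separable RKHS and satisfies~\eqref{eq:trace}. Its integral operator is the sum of two positive operators, each with eigenvalues $s_j$. By Weyl's inequality, its $j$-th eigenvalue is at most $2s_{\lceil j/2\rceil}$.

Let $U:\cH\to\ell_2\oplus\ell_2$ be the isometry with $Uk_v=z(v)$. Let $F(c\oplus c')=c'\oplus0$ and $B=U^*FU$. Then $\|B\|\leq1$, and for almost every $(u,v)$,
\[
S(u,v)=(Bk_v)(u)=\langle Fz(v),z(u)\rangle=\sum_js_j\varphi_j(u)\psi_j(v)=W(u,v).
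\]
For $g\in L_2[0,1]$, let $c=(\sqrt{s_j}\langle g,\psi_j\rangle_{L_2})_j\oplus0$. The function $u\mapsto\langle c,z(u)\rangle$ belongs to $\cH$ and equals $\T_Wg$ almost everywhere.

If $s_j=O(j^{-a})$, then the eigenvalues of $K$ are at most $\kappa j^{-a}$ for some $\kappa$. The rate follows from Theorem~\ref{thm:main} and the second case of Example~\ref{ex:spectra}.
\end{proof}

\end{document}
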